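# Model-Free Kinodynamic Motion Planning for Lagrangian Robots with Bounded Inputs: An Exact Safety Law and Near-Optimality of Geometric Planners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study motion planning for Lagrangian robots with bounded inputs, a known disturbance bound, and a smooth but otherwise unknown inertia matrix. The kinematics are known and bracket generating, with at least two independent velocities.

Firstly, we show that safety is governed by an energy barrier $W$, defined by a path problem in the configuration space. Braking prevents collision when the kinetic energy is below $W$. Conversely, a controller that is safe for all inertia matrices must keep the kinetic energy at most $W$ at every newly visited configuration. This covers nonholonomic and underactuated robots. It persists when the inertia is known to any positive relative tolerance, as long as no bound on its derivatives is known.

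Secondly, suppose that all admissible velocities are actuated and that the input norm bound exceeds the disturbance bound. We give a geometric planner and a discontinuous feedback, using exact state measurements, that bring every such robot to any geometrically reachable goal without collision. For goals at least one clearance away, the worst-case travel time is within a constant factor of that of the best controller that is safe for all inertias, even one tuned to the true robot. Within a given bounded region, this factor is independent of the obstacles. Its dependence on the conditioning of the inertia is optimal.

## I. Introduction

Kinodynamic motion planning asks for a fast, collision-free motion that respects the dynamics and the actuator limits of a robot [2]. Standard planners search the state space and need an accurate model. The KDF framework of Verginis, Dimarogonas and Kavraki [1] avoids both requirements. A geometric planner finds a path with clearance, and a funnel controller [3], [4] keeps the unknown system within that clearance. The guarantee assumes full actuation and as much input as the controller requests. Input constraints, nonholonomic constraints and underactuation are the problems left open in [1].

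Once the input is bounded, speed and safety compete, and a basic question about this architecture arises. *How much is lost by hiding the dynamics from the planner?* A method that learns the dynamics while moving, and plans in the state space, might be much faster while offering the same guarantee. In this paper we show that, for Lagrangian robots whose admissible velocities are all actuated, it can gain only a constant factor.

Existing funnel controllers with input constraints typically widen the funnel under saturation [5], which gives up collision avoidance, or impose feasibility conditions involving known bounds on the dynamics [6]–[8]. A KDF scheme for a particular underactuated vehicle appears in [9].

A second line of work obtains safety from mechanical energy. It includes navigation functions [10], reference governors [11] and energy-based barrier functions. Closest to our safety law is [12], which enforces the sufficient condition that kinetic energy stay below a multiple of a geometric constraint function. These works do not show that such a condition is necessary, and they give no lower bound on travel time over all safe methods.

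Call a controller *model-free safe* if it avoids collision for every smooth inertia matrix and every disturbance of norm at most $D$. Under the assumptions of Section II, we prove the following.

1. **Safety.** Kinetic energy below a geometric barrier $W$ suffices for safe braking. Every model-free safe controller keeps the kinetic energy at most $W$ at each first visit to a configuration (Theorem 2). For some underactuated vehicles $W\equiv0$, so no such controller can move them.
2. **Solvability.** Suppose all admissible velocities are actuated, with $|u|\le U$. Then a model-free safe controller can reach the goal if and only if $U>D$ and a geometric path exists. Nonholonomic robots are included (Theorems 1 and 4).
3. **Optimal time.** In that case, for each robot, the best worst-case time of a model-free safe controller has order
$$\frac{\sqrt{\text{inertia}\times U}}{U-D}\;\inf_{\text{paths}}\int\frac{ds}{\sqrt{\text{clearance}}}.$$
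One geometric planner and one controller attain it within a factor $312\chi\sqrt\kappa$. Here $\chi$ is a kinematic constant and $\kappa$ measures the conditioning of the inertia. The order $\sqrt\kappa$ cannot be improved (Theorems 3–5).

Several ingredients are classical. These are chains of free balls and funnels [13], [14], clearance-weighted lengths [15], [16], unit-vector feedback [17] and time scaling [18]. Local conformal changes of a metric are used to redirect geodesics in [19]. The necessity result is in the spirit of the converse passivity theorem of [20].

The main new step is the construction of a time-invariant inertia matrix that guides the robot into an obstacle against an arbitrary reacting controller, while agreeing with everything that controller has measured.

## II. Problem Formulation

Consider a robot with configuration $q$ in a connected smooth $n$-dimensional manifold $\mathbb T$, and velocity $v\in\mathbb R^m$. In local coordinates,
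$$\dot q=X(q)v,\qquad H(q)\dot v+c(q,v)=B(q)u+b(q)+d(q,v,t).\tag{1}$$
These are the Lagrange–d'Alembert equations of a smooth positive definite inertia matrix $M(q)$. That is, $H=X^\top MX$ and
$$H\dot v+c=X^\top\big(M\ddot q+C(q,\dot q)\dot q\big),$$
where $C$ is the Coriolis matrix of $M$. The input $u$ lies in a nonempty compact convex set $\mathcal U$. The *load* $d$ is continuous in $(q,v)$, measurable in $t$, and satisfies $|d|\le D$ in the Euclidean norm. It collects unknown gravity, bounded friction and disturbances.

The smooth maps $X,B,b$, the set $\mathcal U$ and the number $D\ge0$ are known. The *plant* $(M,d)$ is unknown. The kinetic energy $K=\frac12v^\top Hv$ satisfies
$$\dot K=v^\top(Bu+b+d).\tag{2}$$

**Assumption 1.** We have $m\ge2$. The columns $X_1,\dots,X_m$ of $X$ are pointwise independent, and together with their iterated Lie brackets they span every tangent space.

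**Assumption 2.** The free space $\mathcal A_{\rm free}\subset\mathbb T$ is open with compact closure. Its complement $\mathcal O$ is nonempty and is the closure of its interior.

For a manipulator, $X=I$. An *admissible path* is a solution of $\gamma'=X(\gamma)w$ with $w$ bounded and measurable, and its length is $\int|w|$. Let $\operatorname{dist}$ be the resulting distance. By the Chow–Rashevskii theorem, it is finite and induces the topology of $\mathbb T$, and any two points of a connected open set are joined by an admissible path in that set. Shortest paths exist from the center to any point of a compact ball [21]. The *clearance* is
$$\rho(q)=\operatorname{dist}(q,\mathcal O).$$

**Assumption 3.** The robot starts at rest at $q_0\in\mathcal A_{\rm free}$. The goal $Q_g\subset\mathcal A_{\rm free}$ is open, and $\operatorname{dist}(q_0,Q_g)\ge\rho(q_0)$.

The last inequality excludes goals that meet the free ball around the start. Assumptions 1–3 hold throughout. The next assumption is made only where stated.

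**Assumption 4 (direct actuation).** $B=I$, $b=0$ and $\mathcal U=\{u\in\mathbb R^m:|u|\le U\}$. We then write $\mu=U-D$.

To make the lower bounds apply to all causal methods, we identify a *controller* with the set of histories $(q,v,u)|_{[0,t]}$ that it permits. Histories start at $(q_0,0)$ and have measurable inputs in $\mathcal U$. The set is nonempty and closed under restriction to initial intervals.

A *run* for a plant is a permitted history that solves (1). A run on $[0,\infty)$ is one whose finite restrictions are runs. A controller is *safe for a plant* if all its runs for that plant stay in $\mathcal A_{\rm free}$ and extend to $[0,\infty)$. It is *model-free safe* if it is safe for every plant.

This definition allows unlimited memory, exact measurements, online identification and replanning. It also allows a controller designed around a guess of $M$, provided it remains safe when the guess is wrong.

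Let $T(\mathcal C,M)$ be the supremum, over all loads and all runs on $[0,\infty)$, of the time at which the controller $\mathcal C$ reaches $Q_g$. Put
$$T^*(M)=\inf\{T(\mathcal C,M):\ \mathcal C\text{ is model-free safe}\}.$$
The infimum is taken separately for each $M$, so the competitor may guess the inertia correctly.

**Problem 1.** Decide when a model-free safe controller can reach $Q_g$. When one can, design a single such controller whose travel time is comparable to $T^*(M)$ for every $M$.

## III. Main Results

We first give a controller that follows a chain of free balls, and then a geometric planner that produces the chain. Section III-C proves the limits that apply to all controllers and deduces near-optimality.

### A. Control Design

Let Assumption 4 hold with $U>D$. We need a standard kinematic steering property.

**Lemma 1.** There is $\chi\ge4$, depending only on $X$ and on a compact set containing $\mathcal A_{\rm free}$, with the following property. Let $q\in\mathcal A_{\rm free}$ and $\operatorname{dist}(q,p)\le\ell\le\rho(q)/\chi$. Then some Lipschitz $w:[0,1]\to\mathbb R^m$ steers $\gamma'=X(\gamma)w$ from $q$ to $p$, with
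$$w(0)=w(1)=0,\qquad |w'|\le\chi\ell.$$
In particular, $|w|\le\chi\ell/2$ and $\int|w|\le\chi\ell/4$. For $X=I$ one can take $\chi=4$.

*Proof.* The uniform ball-box theorem for approximate exponential maps [22, Theorem 5.8] gives constants $r_0,C_0,N_0$ for the compact set, such that the following holds. If $\operatorname{dist}(q,p)\le\ell\le r_0$, then $p$ is reached from $q$ by at most $N_0$ flows of the fields $\pm X_j$, each for a time at most $C_0\ell$.

Execute each flow in time $1/N_0$ with a triangular speed profile. Then $|w'|\le4C_0N_0^2\ell$. Enlarge $\chi$ until the diameter of the compact set is at most $\chi r_0$. For $X=I$, use one triangular profile along the straight segment. ∎

A *chain* is a sequence $\mathbf p=(p_0,\dots,p_N)$ with $p_0=q_0$ and
$$0<R_i:=2\operatorname{dist}(p_{i-1},p_i)\le\rho(p_i),\qquad i=1,\dots,N.\tag{3}$$
Its $i$th *funnel* is the open ball $F_i\subset\mathcal A_{\rm free}$ of radius $R_i$ about $p_i$. Its *cost* is
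$$S(\mathbf p)=\sum_{i=1}^N\sqrt{\operatorname{dist}(p_{i-1},p_i)}.$$

Let $\operatorname{Sgn}(z)=\{z/|z|\}$ for $z\neq0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball. We use the feedback
$$u\in-U\operatorname{Sgn}\big(v-\alpha(t)\big),\tag{4}$$
with solutions understood as those of a differential inclusion [23]. *Braking* means applying (4) with $\alpha=0$ until $v=0$. Its duration is denoted by $t_b$.

The robot advances by short rest-to-rest moves. For a move that starts at $q$ and heads for $p_i$, define the margin $g$ and the step $\ell$ by
$$g=R_i-\operatorname{dist}(q,p_i),\qquad \ell=\beta g,\qquad \beta=\frac{\mu}{2\chi U}.\tag{5}$$
Time and travelled length are counted from the start of the move. The only adapted quantity is a time scale $\sigma$.

**Algorithm 1 (control).**

1. *Calibration.* Evaluate (5) with $i=1$. Apply $u=Ue_1$, where $e_1=(1,0,\dots,0)^\top$, until the first time $t_c$ at which $t|v(t)|=\ell$ or the travelled length equals $\chi\ell/2$. Brake, and set $\sigma=\max\{t_c/\sqrt\ell,\ t_b/\sqrt g\}$.
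2. For $i=1,\dots,N$, repeat the following while $q\ne p_i$.
   - Evaluate (5). Let $p$ be the point at distance $\min\{\ell,\operatorname{dist}(q,p_i)\}$ from $q$ on a shortest path to $p_i$. Take $w$ from Lemma 1.
   - *Drive.* Set $\tau=\sigma\sqrt\ell$ and $\alpha(t)=w(t/\tau)/\tau$. Apply (4) until $t=\tau$ or the travelled length equals $\chi\ell/2$.
   - If the robot is now at rest at $p$, the move *succeeds*. Otherwise it *fails*: brake, and replace $\sigma$ by $\max\{2\sigma,\ t_b/\sqrt g\}$.
3. Apply (4) with $\alpha=0$ thereafter.

**Remark 1.** The cap on travelled length bounds the work done on the robot, and hence its stopping distance, whatever its inertia. Safety therefore does not depend on $\sigma$ being correct.

For the analysis only, let $\lambda_+$ and $\Gamma$ satisfy
$$H(q)\preceq\lambda_+I,\qquad |c(q,v)|\le\Gamma|v|^2,\qquad|\dot Hv|\le\Gamma|v|^2,\tag{6}$$
where $\dot H$ is the derivative of $H$ along $X(q)v$. Such constants exist on every compact set of configurations. The algorithm does not use them.

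**Theorem 1.** Let Assumption 4 hold with $U>D$, and let $\mathbf p$ be a chain. Then Algorithm 1 is model-free safe, and the robot stays in $F_i$ while heading for $p_i$. If (6) holds on $\bigcup_iF_i$, the robot comes to rest at $p_N$, after finitely many moves, within time
$$44\,\chi\,\frac{\sqrt{\bar\lambda U}}{U-D}\,S(\mathbf p),\qquad \bar\lambda=\lambda_++\Gamma\max_iR_i.\tag{7}$$

*Proof.* See Appendix A. ∎

### B. Motion Planner

The dynamics enter (7) only through a common factor. The planner can therefore minimize $S$, which is a geometric quantity. Condition (3) replaces the extended free space of [1] by one whose width varies along the path.

**Algorithm 2 (planning).** Draw independent samples from a distribution with full support in $\mathcal A_{\rm free}$, and add $q_0$. Insert a directed edge $p\to p'$ of weight $\sqrt{\operatorname{dist}(p,p')}$ whenever $0<2\operatorname{dist}(p,p')\le\rho(p')$. Return a lightest path from $q_0$ to $Q_g$.

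Distances, clearances, shortest paths and the steering of Lemma 1 are treated as available kinematic primitives. Define
$$L=\inf\int\frac{|w(s)|}{\sqrt{\rho(\gamma(s))}}\,ds,\tag{8}$$
where the infimum is over admissible paths in $\mathcal A_{\rm free}$ from $q_0$ to $Q_g$. Then $L>0$. It is finite exactly when $Q_g$ meets the connected component of $\mathcal A_{\rm free}$ containing $q_0$.

**Lemma 2.** If $L<\infty$, some chain ending in $Q_g$ has $S(\mathbf p)<5L$. Almost surely, Algorithm 2 returns such a chain for all sufficiently large sample sizes.

*Proof.* Take an admissible path of weighted length $L'<1.05L$. Cut it successively into pieces, giving the piece that starts at $p$ the length $\rho(p)/4$. The last piece may be shorter. By Assumption 3, at least one piece is full.

On the piece that starts at $p$, the clearance lies between $3\rho(p)/4$ and $5\rho(p)/4$. Hence the cut points satisfy (3) strictly, after deleting consecutive repetitions.

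A full piece has weighted length at least $\sqrt{\rho(p)}/(2\sqrt5)$ and contributes at most $\sqrt{\rho(p)}/2$ to $S$. The full pieces thus contribute at most $\sqrt5L'$. The last piece is at most $5/4$ times as long as its predecessor, so it contributes at most $\frac52L'$. Therefore $S\le(\sqrt5+\frac52)L'<5L$.

These strict inequalities, and membership of $p_N$ in $Q_g$, survive small changes of $p_1,\dots,p_N$. Almost surely, the samples eventually meet each of the corresponding neighborhoods. ∎

### C. Limits of Model-Free Safety and Optimality

We now allow general $B$, $b$ and $\mathcal U$. The braking power that the actuators can guarantee at velocity $w$ is
$$h(q,w)=\max_{u\in\mathcal U}\big\{-w^\top(B(q)u+b(q))\big\}-D|w|.$$
It is locally Lipschitz, positively homogeneous in $w$, and possibly negative. Define the *energy barrier*
$$W(q)=\inf_\gamma\ \max_{s}\int_0^sh(\gamma,w)\ \ge0,\tag{9}$$
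where $\gamma$ ranges over admissible paths from $q$ to $\mathcal O$, and $s$ over the parameter interval of $\gamma$. The barrier does not involve $M$. Under Assumption 4,
$$W(q)=\max\{U-D,0\}\,\rho(q).$$

Call $t$ a *first-visit time* of a run if $q(t)\notin q([0,t))$. For $\delta>0$, call a controller *$\delta$-safe at $M$* if it is safe for all plants $(e^\varphi M,d)$ with $\varphi$ smooth and $\sup|\varphi|<\delta$. A model-free safe controller is $\delta$-safe at every $M$.

**Theorem 2 (safety law).**

(i) For any plant, suppose $K(t_0)<W(q(t_0))$. Then every solution with $u\in\arg\min_{u\in\mathcal U}v^\top B(q)u$ for $t\ge t_0$ remains in $\mathcal A_{\rm free}$ for $t\ge t_0$.

(ii) Suppose a controller is $\delta$-safe at $M$ for some $\delta>0$. Then each of its runs with inertia $M$ satisfies
$$K(t)\le W(q(t))\quad\text{at every first-visit time }t.$$

*Proof.* Under the input in (i), equation (2) gives $\dot K\le-h(q,v)$. Hence $\int_{t_0}^th\le K(t_0)$ for all $t\ge t_0$. A trajectory reaching $\mathcal O$ would be a competitor in (9), and would give $W(q(t_0))\le K(t_0)$. Part (ii) is proved in Appendix B. ∎

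**Remark 2.** Part (ii) holds however small $\delta$ is, and the inertias used in its proof are smooth and time-invariant. Their derivatives are large, however. The theorem does not apply to designs that rely on a known bound on the Coriolis terms or on a known parametric form of $M$.

First visits are enough to bound the travel time. Let $\lambda_-=\inf_{\mathcal A_{\rm free}}\lambda_{\min}(H)$.

**Theorem 3.** Let $\mathcal C$ be $\delta$-safe at $M$ for some $\delta>0$.

(i) If $W\equiv0$ on $\mathcal A_{\rm free}$, every run with inertia $M$ stays at $q_0$.

(ii) Under Assumption 4 with $U>D$, every run with inertia $M$ needs time at least $L\sqrt{\lambda_-/(2\mu)}$ to reach $Q_g$.

(iii) If, in addition to the hypotheses of (ii), $\mathcal C$ is model-free safe, then
$$T(\mathcal C,M)\ge\frac{\sqrt{\lambda_-(U+D)/2}}{U-D}\,L.$$

*Proof.* We start with (ii). Let $V(q)$ be the distance from $q_0$ to $q$ for the weighted length in (8), and put $V^*(t)=\max_{s\le t}V(q(s))$. This function is locally Lipschitz, and $\dot V^*\le|v|/\sqrt{\rho(q)}$ almost everywhere.

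If $\dot V^*(t)>0$, then $V(q(t))>V(q(s))$ for all $s<t$. So $t$ is a first-visit time, and Theorem 2 gives $\frac12\lambda_-|v|^2\le\mu\rho(q)$ there. Thus $\dot V^*\le\sqrt{2\mu/\lambda_-}$ almost everywhere. Since $V\ge L$ on $Q_g$, (ii) follows.

For (i), use the same argument with $V=\operatorname{dist}(q_0,\cdot)$. Now $v=0$ at first-visit times, so $V^*\equiv0$.

For (iii), put $\theta=D/U$ and take a run on $[0,\infty)$ for the plant $(M/(1-\theta),0)$, with input $u(t)$. The left side of the force equation in (1) is linear in $M$. The same history is therefore a run for both plants
$$\big(M,\,-\theta u(t)\big)\qquad\text{and}\qquad\Big(\frac{1+\theta}{1-\theta}M,\ \theta u(t)\Big).$$
By the first, its arrival time is at most $T(\mathcal C,M)$. Now apply (ii) to the second, for which $\lambda_-$ is multiplied by $(U+D)/\mu$. ∎

Take the least constants in (6) on all of $\mathcal A_{\rm free}$, let $\rho_{\max}=\sup\rho$, and define
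$$\kappa(M)=\frac{\lambda_++\Gamma\rho_{\max}}{\lambda_-}.$$
For constant $H$ and $c=0$, this is the condition number of $H$. For a given robot in a given compact region, $\kappa$ is bounded independently of the obstacles and of the query.

**Theorem 4 (solvability and near-optimality).** Let Assumption 4 hold. A model-free safe controller that reaches $Q_g$ exists if and only if $U>D$ and $L<\infty$. In that case, let $\mathcal C_0$ be Algorithm 1 applied to a chain from Lemma 2. Then, for every inertia $M$,
$$\frac1{\sqrt2}\,\frac{\sqrt{\lambda_-U}}{U-D}\,L\ \le\ T^*(M)\ \le\ T(\mathcal C_0,M)\ \le\ 220\,\chi\sqrt{\kappa(M)}\;\frac{\sqrt{\lambda_-U}}{U-D}\,L.$$
In particular,
$$T(\mathcal C_0,M)\le312\,\chi\sqrt{\kappa(M)}\;T^*(M).\tag{10}$$

*Proof.* If $L=\infty$, no collision-free path exists. If $U\le D$, then $W\equiv0$ and Theorem 3(i) applies. Otherwise, combine Theorem 1, Lemma 2 and Theorem 3(iii), using $\bar\lambda\le\kappa(M)\lambda_-$. ∎

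**Remark 3.** By Theorem 3(ii), the comparison (10) also holds against controllers that are only $\delta$-safe at the true $M$, with an extra factor $\sqrt{U/(U-D)}$.

No planner, geometric or otherwise, improves the dependence on $\kappa$.

**Theorem 5.** There is an absolute constant $c_0>0$ with the following property. For each $a\ge1$ there is a planar problem satisfying Assumptions 1–4, with $X=I$, $U=1$ and $D=0$, in which every model-free safe controller $\mathcal C$ has an inertia $M$ such that
$$\kappa(M)\le2a,\qquad T(\mathcal C,M)\ge c_0\sqrt a\;T^*(M).$$

*Proof.* See Appendix C. ∎

## IV. Examples

**A corridor.** Let a planar point mass $\lambda$ travel a distance $l$ along a straight corridor of half-width $r$, with $D=0$. With a known model, a rest-to-rest motion takes time $2\sqrt{\lambda l/U}$. By Theorem 3, a model-free safe controller needs at least $l\sqrt{\lambda/(2Ur)}$. The cost of having no model is thus unbounded as $l/r\to\infty$, whereas the further cost of planning geometrically is bounded by (10). In particular, the arrival time cannot be prescribed freely, as it is in [1].

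**A wheeled robot.** For a differential-drive robot, let $q$ be the planar pose, $v$ the two wheel speeds and $u$ the wheel torques, with $|u|\le U$. Assumptions 1 and 4 hold. Here $\rho(q)$ is the least wheel travel that leads to contact. If $U>D$, Theorem 4 solves every geometrically feasible query satisfying Assumptions 2 and 3, with no information on the mass distribution.

**Underactuated vehicles.** Consider a planar hovercraft with forward thrust and steering torque, in a bounded room. Along a sideways translation the actuators do no work, so $h\le0$. This translation eventually reaches $\mathcal O$, and hence $W\equiv0$. The same holds for a quadrotor with known gravity: translate it horizontally and perpendicular to its thrust axis. By Theorem 3(i), no model-free safe controller with bounded inputs moves either vehicle. An extension of [1] to these vehicles with bounded inputs must use more information on the dynamics, for example of the kinds named in Remark 2.

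## V. Conclusion

For Lagrangian robots with unknown inertia and bounded inputs, safety at new configurations is determined by a geometric energy barrier. With direct actuation, the optimal model-free travel time is determined, up to a robot-dependent factor, by a clearance-weighted shortest path. A geometric planner with a model-free controller attains it.

The controller is an ideal discontinuous feedback that stops between moves, and the numerical constants have not been optimized. Three questions remain open: sampled and noisy implementations, the optimal time when a Coriolis bound is known, and complete planning for underactuated robots with $W>0$.

## Appendix A: Proof of Theorem 1

The right side of (1), (4) is measurable in time and upper semicontinuous in the state, with compact convex values. Solutions with measurable inputs therefore exist, and continue while the state stays in a compact set [23]. The estimates below hold for every solution. Put
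$$\sigma_*=\sqrt{\chi\bar\lambda/\mu},\qquad R=\max_iR_i.$$

*Step 1: Every move is safe.* A drive or calibration phase starts at rest and covers length at most $\chi\ell/2$. By (2), during that phase
$$K\le(U+D)\chi\ell/2\le\mu g/2.$$
While braking, $\dot K\le-\mu|v|$. The total length of the move is thus at most
$$\frac{\chi\ell}2\Big(1+\frac{U+D}\mu\Big)=\frac{\chi\ell U}{\mu}=\frac g2.$$
So the robot remains in $F_i$, and the next margin is positive. While braking with $K>0$, we also have $\frac{d}{dt}\sqrt K\le-\mu/\sqrt{2\lambda_+}$. Hence
$$t_b\le\sqrt{\lambda_+g/\mu}\le\sigma_*\sqrt g.\tag{11}$$
Once $K=0$, the feedback (4) with $\alpha=0$ holds the robot at rest.

*Step 2: Calibration does not overestimate.* During calibration, (1) and (6) give
$$\frac d{dt}\big(e_1^\top Hv\big)\ge\mu-2\Gamma|v|^2.$$
If this phase lasts until time $t$, then $|v|\le2\ell/t$ on $[t/2,t]$. Integrating over that interval gives
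$$\frac{\mu t}2\le\frac{4\lambda_+\ell+4\Gamma\ell^2}{t}.$$
Hence $0<t_c^2\le8\bar\lambda\ell/\mu\le2\sigma_*^2\ell$. With (11), the initial $\sigma$ lies in $(0,2\sigma_*]$.

*Step 3: A move with $\sigma\ge\sigma_*$ succeeds.* By Lemma 1, $|\dot\alpha|\le\chi/\sigma^2$ and $|\alpha|^2\le\chi^2\ell/(4\sigma^2)$. Since $\chi\ell\le R$,
$$|H\dot\alpha+c(q,\alpha)|\le\frac{\chi}{\sigma^2}\Big(\lambda_++\frac{\Gamma\chi\ell}4\Big)\le\mu.$$
Let $z=v-\alpha$ and $E=\frac12z^\top Hz$. Then
$$\dot E\le(-U+D+\mu)|z|+|z|\,|c(q,v)-c(q,\alpha)|+\tfrac12z^\top\dot Hz.$$
The first term vanishes. The other two are at most a constant times $E$, because the state and $\alpha$ are bounded. As $E(0)=0$, Gronwall's inequality gives $v\equiv\alpha$. The travelled length is at most $\chi\ell/4$, so the drive lasts until $\tau$ and ends at rest at $p$.

By (11), it follows that $\sigma\le2\sigma_*$ always. Each failure at least doubles $\sigma$. There are therefore finitely many failures, and the distinct values of $\sigma$ sum to at most $4\sigma_*$.

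*Step 4: Total time.* A *block* is a maximal sequence of consecutive successful moves toward the same waypoint $p_i$. Within a block, $\sigma$ is constant. The margins of successive moves grow by the factor $1+\beta$ and are at most $R_i$. The block is thus finite. Since $\beta\le1/8$, it lasts at most
$$\frac{\sigma\sqrt{\beta R_i}}{1-(1+\beta)^{-1/2}}\le3\sigma\sqrt{R_i/\beta}.$$

Every block begins at a change of waypoint, after a failure, or after calibration. Blocks of the first kind take at most $6\sigma_*\sum_i\sqrt{R_i/\beta}$ in total.

A failed move, or the calibration, lasts at most $2\sigma\sqrt R$ including braking, where $\sigma$ is the value set at its end. Together with the following block, it lasts at most $4\sigma\sqrt{R/\beta}$. By Step 3, these terms sum to at most $16\sigma_*\sqrt{R/\beta}$.

The total time is therefore at most
$$22\,\frac{\sigma_*}{\sqrt\beta}\sum_i\sqrt{R_i}=22\,\frac{\chi\sqrt{2\bar\lambda U}}{\mu}\,\sqrt2\,S(\mathbf p),$$
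which is (7). ∎

## Appendix B: Proof of Theorem 2(ii)

If the inertia is changed away from the configurations visited so far, the history remains a run. We make finitely many such changes, each of which turns the robot over a negligible distance. In this appendix, closeness of configurations refers to a fixed Riemannian distance.

**Lemma 3 (deflection).** Consider a solution of (1) on $[0,t_1]$ with some smooth inertia $M'$. Suppose $t_1$ is a first-visit time and $v(t_1)\ne0$, and put $x=q(t_1)$. Let $w$ be a unit vector, let $f$ be smooth near $x$ with $Df(x)X(x)w>0$, and let $\varepsilon>0$.

Then there is a smooth $\varphi$, with $\sup|\varphi|<\varepsilon$ and with compact support near $x$ disjoint from $q([0,t_1])$, that has the following property. Every continuation with inertia $e^\varphi M'$, under any input and load, has a time $t_2>t_1$ such that:

- (a) the length travelled on $[t_1,t_2]$ is less than $\varepsilon$;
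- (b) $v(t_2)\ne0$ and $\big|v(t_2)/|v(t_2)|-w\big|<\varepsilon$;
- (c) $f(q(t_2))\ge f(q(t))$ on $[t_1,t_2]$, and $f(q(t_2))>f$ on $\operatorname{supp}\varphi$.

*Proof.* Use coordinates centered at $x$. Write $X_0=X(x)$ and $v_1=v(t_1)$. Let $H,c$ be the terms belonging to $M'$, and put $H_0=H(x)$.

Choose a smooth embedded curve $y:\mathbb R\to\mathbb R^m$ of constant $H_0$-speed, such that $y(s)=sv_1$ for $s\le1$, and $y'(s)$ is a positive multiple of $w$ for $s\ge s_0$, for some $s_0>1$. A planar convex turn through an angle of at most $\pi$ will do. The covector
$$\zeta(s)=\frac{2H_0y''(s)}{y'(s)^\top H_0y'(s)}$$
annihilates $y'(s)$ and vanishes outside $[1,s_0]$.

On a tubular neighborhood of the curve, take the function that vanishes on the curve, is linear on the normal fibers, and has differential $\zeta$ along the curve. Cut it off in a thin tube. This gives $\psi_0\in C_c^\infty(\mathbb R^m)$ with $\sup|\psi_0|<\varepsilon$ and $\nabla\psi_0(y(s))=\zeta(s)$ for all $s$. Its support misses $\{sv_1:s\le0\}$.

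Extend it to $\psi\in C_c^\infty(\mathbb R^n)$ with $\psi(X_0y)=\psi_0(y)$, with the same bound, and with support disjoint from the half-line $\{sX_0v_1:s\le0\}$. Set $\varphi(q)=\psi(q/r)$ for a small $r>0$.

Because $t_1$ is a first-visit time, past configurations within $O(r)$ of $x$ occur at times tending to $t_1$ as $r\to0$. At such times $q(t)=(t-t_1)(X_0v_1+o(1))$. After division by $r$, these configurations approach the half-line. Hence $\operatorname{supp}\varphi$ misses $q([0,t_1])$ for small $r$.

With $G=X^\top\nabla\varphi$, the force equation for the inertia $e^\varphi M'$ is
$$H\dot v+c+(G^\top v)Hv-\tfrac12(v^\top Hv)G=e^{-\varphi}(Bu+b+d).$$
Substitute $q=rz$ and $t=t_1+rs$. On bounded sets of $(z,v)$, and uniformly over inputs and loads, the resulting equations differ by $O(r)$ from
$$z'=X_0v,\qquad H_0v'=\tfrac12(v^\top H_0v)G_0-(G_0^\top v)H_0v,\qquad G_0=X_0^\top\nabla\psi(z).$$
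By the choice of $\zeta$, the solution of this system from $(0,v_1)$ is $(X_0y(s),y'(s))$. By Gronwall's inequality, the rescaled continuations converge to it on every bounded interval, uniformly over inputs and loads.

The function $Df(x)X_0y(s)$ increases linearly for $s\ge s_0$. Choose $s_2>s_0$ at which it exceeds both its own maximum on $[0,s_0]$ and all values of $Df(x)z$ on $\operatorname{supp}\psi$. Then $t_2=t_1+rs_2$ satisfies (a)–(c) for small $r$. ∎

Now suppose that a run with inertia $M$ has $K(t_0)>W(q(t_0))$ at a first-visit time $t_0$. We construct a run that collides.

*Step 1: A path that the brakes cannot stop.* By (9), there is an admissible path from $q(t_0)$ to $\mathcal O$ along which $K(t_0)-\int_0^sh>0$. By Assumption 2 and continuity of $\operatorname{dist}$, a short extension ends in the interior of $\mathcal O$ and preserves this inequality.

Approximate the control of this path in $L^1$ by a piecewise constant one, and parametrize by length. We obtain a path made of finitely many arcs with constant unit controls. It ends in the interior of $\mathcal O$, and for some $\eta>0$,
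$$K(t_0)-\int_0^sh>2\eta\quad\text{along the whole path}.\tag{12}$$
Subdivide it so that the arcs have length at most $r_1$. Here $r_1$ is so small that $y\mapsto\exp(Xy)x$ embeds the ball $|y|\le2r_1$ for every $x$ near the path, where $\exp(Xy)$ is the time-one flow of $\sum_jy_jX_j$.

Choose $\nu>0$ so that $K\ge\eta$ implies $|v|\ge\nu$ on $\mathcal A_{\rm free}$, for every inertia bounded above by $e^\delta M$. For $t>t_0$, replace the load by
$$d=Dv/\max\{|v|,\nu\}.$$
This load is fixed from now on. By (2), for every input,
$$\dot K\ge-h(q,v)\qquad\text{while }K\ge\eta.\tag{13}$$

Steps 2 and 3 prove the following.

> **Claim.** Let $M'=e^{\varphi'}M$ with $\sup|\varphi'|<\delta$. Let a run with inertia $M'$ end at a first-visit time $t_1\ge t_0$, at a point $x$ near the path, with $K(t_1)>\eta$. Then a dense set of unit vectors $w$ has the following property. Suppose the arc $\gamma(s)=\exp(sXw)x$, $0\le s\le s_1\le r_1$, satisfies $K(t_1)-\int_0^sh(\gamma,w)>\eta$ throughout. Then, for every $\varepsilon>0$, the run extends to a run for some inertia $e^{\varphi''}M$ with $\sup|\varphi''|<\delta$. The extension ends at a first-visit time, within $\varepsilon$ of $\gamma(s_1)$, with
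> $$K\ge K(t_1)-\int_0^{s_1}h(\gamma,w)-\varepsilon.$$

*Step 2: Avoiding tangency with the past.* The inertia must be left unchanged near $Z=q([0,t_1])$. We therefore have to prevent the controller from travelling along $Z$.

Take a smooth $\mathbb R^m$-valued map $P$, defined near the embedded disc, with $P(\exp(Xy)x)=y$ for $|y|\le r_1$. The curve
$$\omega(t)=P(q(t))/|P(q(t))|,\qquad t\le t_1,$$
is $C^1$ where it is defined. The image of $\{\dot\omega=0\}$ has zero length, by the area formula. Since $m\ge2$, a dense set of unit vectors $w$ lies outside this image and is not parallel to $v(t_1)$. Fix such a $w$.

Whenever $t\le t_1$ and $q(t)$ lies on $\gamma$, we have $v(t)\notin\mathbb Rw$. Indeed, if $q(t)=x$, then $t=t_1$. Otherwise $\omega(t)=w$. Since $DP\,Xw=w$ along $\gamma$, the relation $v(t)\in\mathbb Rw$ would then give $\dot\omega(t)=0$, which was excluded.

Put $f=w^\top P$, so that $Df\,Xw=1$ along $\gamma$. By compactness, there is $\vartheta>0$ such that, for all unit $w'$ with $|w'-w|\le\vartheta$:

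- $Df\,Xw'\ge1/2$ within distance $\vartheta$ of $\gamma$;
- $v(t)\notin\mathbb Rw'$ whenever $t\le t_1$ and $q(t)$ is within distance $\vartheta$ of $\gamma$.

Call a compact piece of trajectory *aligned* if it stays within $\vartheta$ of $\gamma$, and its velocity is nonzero with direction within $\vartheta$ of $w$. Along an aligned piece, $f$ increases strictly.

An aligned piece meets $Z$ only finitely often. Otherwise, the intersections accumulate at a point $q(t')=q(t)$, with $t'$ in the piece and $t\le t_1$ a limit of the corresponding past times. The second property gives $v(t)\ne0$. The common chords then show that $\dot q(t)$ and $\dot q(t')$ are parallel. As $X$ is injective, $v(t)\in\mathbb Rv(t')$, contradicting the second property.

*Step 3: Following one arc.* Fix a large integer $J$, with $\sup|\varphi'|+1/J<\delta$, and perform $J$ rounds. In each round, first apply Lemma 3 to the current inertia and history, with $w$, $f$ and tolerance $J^{-2}$. Then let the run continue, with no further change of inertia, for a length between $s_1/J$ and $s_1/J+J^{-2}$. Call this second part a *coast*.

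The conformal exponents added in all rounds sum to at most $1/J$ in absolute value. The controller is therefore safe for each modified plant, and the required continuations exist.

We check that, for large $J$, the energy stays above $\eta$, all coasts are aligned, and each coast can be ended at a first-visit time. Consider the construction up to the first possible failure of one of these properties.

By (c) and monotonicity of $f$, each coast avoids the supports of all the changes made since $t_1$. After its initial instant, it also avoids every configuration previously visited since $t_1$. By Step 2, all but finitely many of its times are first-visit times. So it can be ended at one, within the prescribed range of lengths.

Near a coast, the inertia equals $M'$. The speed is at least $\nu$. It is also bounded above independently of $J$, by (2) and the bound on total length. Thus the direction $v/|v|$ changes at a rate per unit length that is bounded independently of $J$. With (b), this direction is within $O(1/J)$ of $w$ on every coast.

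By (a), the deflections have total length at most $1/J$. Parametrized by length, the control $v/|v|$ therefore differs from $w$ by $O(1/J)$ in $L^1$. By Gronwall's inequality, the trajectory stays within $O(1/J)$ of $\gamma$. By (13), after travelled length $s$,
$$K\ge K(t_1)-\int_0^{\min\{s,s_1\}}h(\gamma,w)-O(1/J).$$

For large $J$, these estimates keep the energy strictly above $\eta$, and keep the errors in position and coast direction strictly below $\vartheta$. No failure can therefore occur. The total length is $s_1+O(1/J)$, and the Claim follows.

*Step 4: Collision.* By (12) and continuous dependence, there is $\varepsilon_0>0$ with the following property. Perturb each control of the path of Step 1 by at most $\varepsilon_0$. At the end of each arc, allow a displacement and an energy loss of at most $\varepsilon_0$. Then the remaining energy still exceeds $\eta$ throughout, and the endpoint is still in the interior of $\mathcal O$.

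Apply the Claim to the arcs in turn, within these tolerances. The result is a run that enters $\mathcal O$, for a single smooth inertia $e^\varphi M$ with $\sup|\varphi|<\delta$ and an admissible load. This contradicts $\delta$-safety. ∎

## Appendix C: Proof of Theorem 5

Let $N=\lceil\sqrt a\rceil+2$, and let $l$ be large in terms of $a$. Let $\mathcal A_{\rm free}$ be the open $1$-neighborhood of $N$ segments of length $l$ that leave the origin at equal angles. Take $q_0=0$ and $Q_g=\{q\in\mathcal A_{\rm free}:|q|>l-1\}$.

There is $l_0$, depending only on $N$, such that the corridors have disjoint closures and $\rho\le1$ in the region $|q|\ge l_0$. In particular, $1\le\rho_{\max}\le l_0+1$. Assumptions 1–4 hold for large $l$.

*Step 1: An unexplored corridor.* Take a run of $\mathcal C$ with inertia $aI$. Let $x_j(t)$ be the largest value of $\max\{|q|-l_0,0\}$ attained in corridor $j$ up to time $t$. As in the proof of Theorem 3, $\sum_jx_j$ grows only at first-visit times with $|q|\ge l_0$, and at rate at most $|v|$. At such times, Theorem 2 gives $|v|\le\sqrt{2/a}$.

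At time $t_1=l\sqrt{a/8}$ we therefore have $\sum_jx_j\le l/2$. The goal has not been reached, and some corridor has not been visited beyond radius $l_0+l/(2N)<l/N$.

*Step 2: Making that corridor light.* Let $M=\lambda(q)I$, with $\lambda$ smooth and $1\le\lambda\le a$. On $\mathcal A_{\rm free}$, take $\lambda=a$ except in that corridor. There, let $\lambda$ decrease from $a$ to $1$ as the axial coordinate goes from $l/N$ to $2l/N$, and equal $1$ beyond. This can be done with $|\nabla\lambda|\le2aN/l$ on $\mathcal A_{\rm free}$.

For large $l$ we have $\Gamma\rho_{\max}\le1$, and so $\kappa(M)\le a+1\le2a$. The history up to $t_1$ is also a run for $M$. Hence
$$T(\mathcal C,M)\ge l\sqrt{a/8}.$$

*Step 3: A competitor that guesses correctly.* Apply Algorithm 1 to waypoints with spacing $1/2$ along the axis of that corridor. Restart it, with a new calibration, at the first waypoint beyond axial coordinate $2l/N+1$. By Theorem 1, this controller is model-free safe.

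For the inertia $M$, we have $\bar\lambda\le2a$ on the first part and $\bar\lambda=1$ on the second. By (7),
$$T^*(M)\le C_1\big(\sqrt a\,l/N+l\big)\le2C_1l,$$
with an absolute constant $C_1$. Comparison with Step 2 proves the theorem. ∎

## References

[1] C. K. Verginis, D. V. Dimarogonas, and L. E. Kavraki, "KDF: Kinodynamic motion planning via geometric sampling-based algorithms and funnel control," arXiv:2104.11917, 2021.

[2] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, 1993.

[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, 2002.

[4] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, 2008.

[5] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494, 2022.

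[6] P. K. Mishra and P. Jagtap, "Approximation-free control for unknown systems with performance and input constraints," arXiv:2304.11198, 2023.

[7] R. Das, S. Sawarkar, and P. Jagtap, "Scalable and approximation-free symbolic control for unknown Euler–Lagrange systems," arXiv:2509.19859, 2025.

[8] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[9] D. Lapandić, C. K. Verginis, D. V. Dimarogonas, and B. Wahlberg, "Kinodynamic motion planning via funnel control for underactuated unmanned surface vehicles," *IEEE Trans. Control Syst. Technol.*, 2024.

[10] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robot. Autom.*, 1992.

[11] Ö. Arslan and D. E. Koditschek, "Smooth extensions of feedback motion planners via reference governors," *Proc. IEEE ICRA*, 2017.

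[12] A. Singletary, S. Kolathaya, and A. D. Ames, "Safety-critical kinematic control of robotic systems," arXiv:2009.09100, 2020.

[13] S. Quinlan and O. Khatib, "Elastic bands: Connecting path planning and control," *Proc. IEEE ICRA*, 1993.

[14] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, 1999.

[15] F. W. Gehring and O. Martio, "Lipschitz classes and quasiconformal mappings," *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 1985.

[16] R. Wein, J. van den Berg, and D. Halperin, "Planning high-quality paths and corridors amidst obstacles," *Int. J. Robot. Res.*, 2008.

[17] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[18] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dyn. Syst. Meas. Control*, 1984.

[19] L. Rifford, "Closing geodesics in $C^1$ topology," *J. Differential Geom.*, 2012.

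[20] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, 1988.

[21] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge Univ. Press, 2019.

[22] A. Montanari and D. Morbidelli, "Nonsmooth Hörmander vector fields and their control balls," *Trans. Amer. Math. Soc.*, 2012; arXiv:0812.2369.

[23] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
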